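# Exact ordering conditions for finite mixtures of modified proportional hazard rate distributions with heterogeneous tilts

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare finite mixtures of modified proportional hazard rate distributions with a common baseline, a common rate parameter and any number of components. To two mixtures with rational proportions we attach a finite sequence: the logarithmic ratios of the elementary symmetric polynomials of their reciprocal tilts, after replication of the components. Up to taking limits, the usual stochastic order holds exactly when this sequence is increasing for some replication. In the same sense, the star order holds throughout a class of baselines containing the Weibull laws exactly when the sequence is concave and the mean tilts are ordered. An interlacing identity gives a criterion for the hazard rate order with arbitrary proportions.

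We also determine when majorization implies the reversed hazard rate order and, for the same class of baselines, the star and Lorenz orders. For $n\ge3$ equal proportions and tilts in $[a,Ka]$, it implies the star order if and only if $K\le\frac14\big(3+\sqrt{9+16/(n-2)}\big)$.

## 1 Introduction

A population of items often consists of several subpopulations with different lifetime laws. If the $i$th subpopulation has proportion $p_i$ and survival function $\bar F_i$, a randomly chosen item has survival function
$$\sum_{i=1}^n p_i\bar F_i(x),\qquad p_i>0,\quad \sum_{i=1}^np_i=1 .$$
A basic problem of reliability theory is to decide from the parameters which of two such populations lives longer, and which is more variable.

Amini-Seresht and Zhang (2017) and Navarro and del Águila (2017) compared mixtures of ordered components. Hazra and Finkelstein (2018) applied chain majorization to semiparametric mixtures, and Barmalzan et al. (2022) applied it to location-scale mixtures. Nadeb and Torabi (2022) worked with vector majorization. Bhakta et al. (2025) obtained the reversed hazard rate order for $n$ components when the parameter ranges of the two mixtures are separated.

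Less is known about the star and Lorenz orders. The results of Panja et al. (2022) and Bhakta et al. (2024) concern two groups of identical components. For scale families whose logarithm has a log-concave density, a theorem of Lewis and Thompson (1981) covers any number of components, provided the mixing laws are themselves star ordered.

The modified proportional hazard rate (MPHR) model of Balakrishnan et al. (2018) has survival function
$$\bar F(x;\alpha,\lambda)=\frac{\alpha\bar F^\lambda(x)}{1-(1-\alpha)\bar F^\lambda(x)},\qquad x,\alpha,\lambda>0, \tag{1}$$
with baseline $F$, tilt $\alpha$ and rate $\lambda$. The case $\lambda=1$ is the proportional odds model. Guo and Yan (2024) studied mixtures of (1). Their proofs for the hazard rate and star orders involve two distinct tilts, and they asked for $n$-component results in the companion reversed hazard model.

We treat any number of tilts, with $F$ and $\lambda$ fixed, and obtain conditions that are necessary as well as sufficient.

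* Theorems 1–3 characterize the usual stochastic, hazard rate and star orders through one sequence of symmetric polynomials. The characterization is exact for strictly ordered pairs, with rational proportions in Theorems 1 and 3. For those two orders, all other ordered pairs are limits of such pairs. No majorization or bound on the tilts is assumed.
* Theorem 4 determines exactly where majorization implies the reversed hazard rate, star and Lorenz orders. Each answer is a single inequality. The same theorem gives the hazard rate order under majorization of the reciprocal tilts.

The star and Lorenz results refer to the class of baselines used by Guo and Yan, with finite means for the Lorenz order.

Section 2 contains definitions and lemmas. Sections 3, 4 and 5 treat the usual stochastic, hazard rate and star orders. Section 6 is devoted to majorization, and Section 7 concludes.

## 2 Preliminaries

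The words increasing, decreasing and concave are used in the weak sense. For a sequence, $\Delta x_k=x_{k+1}-x_k$.

**Definition 1.** For positive continuous random variables $X$ and $Y$, we write

1. $X\le_{\rm st}Y$ if $\bar F_X\le\bar F_Y$;
2. $X\le_{\rm hr}Y$ if $\bar F_Y/\bar F_X$ is increasing;
3. $X\le_{\rm rh}Y$ if $F_Y/F_X$ is increasing;
4. $X\le_\star Y$ if $F_Y^{-1}/F_X^{-1}$ is increasing on $(0,1)$;
5. $X\le_{\rm Lorenz}Y$ if the means are finite and $L_X\ge L_Y$, where $L_X(u)=\int_0^uF_X^{-1}\big/\int_0^1F_X^{-1}$.

**Definition 2.** Let $\boldsymbol\alpha,\boldsymbol\beta\in(0,\infty)^n$ be arranged increasingly. Then $\boldsymbol\alpha$ *weakly supermajorizes* $\boldsymbol\beta$ if $\sum_{i\le k}\alpha_i\le\sum_{i\le k}\beta_i$ for all $k$. It *majorizes* $\boldsymbol\beta$ if, in addition, the totals agree. We write $B\le_{\rm cx}A$ if $Ef(B)\le Ef(A)$ for all convex $f$.

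Majorization is the convex order between the uniform laws on the entries. See Shaked and Shanthikumar (2007) and Marshall et al. (2011).

Throughout, $F$ is a law on $(0,\infty)$ with a positive continuous density and hazard rate $r$. The *odds* $t(x)=\bar F^{-\lambda}(x)-1$ turn (1) into $\alpha/(\alpha+t)$. Let $\Psi$ be the inverse of $t(\cdot)$. Its elasticity is
$$\varepsilon(t)=\frac{t\Psi'(t)}{\Psi(t)}=\frac{1-\bar F^\lambda(x)}{\lambda x\,r(x)},\qquad x=\Psi(t).$$

Let $\mathcal C$ be the class of baselines for which $\varepsilon$ is decreasing. This is the hypothesis of Guo and Yan (2024, Theorem 7). The class contains all Weibull laws. It also contains $\bar F(x)=(1+x^{1/\gamma})^{-1/\lambda}$, for which $\Psi(t)=t^\gamma$ and the components are *log-logistic*. Let $\mathcal C_1\subset\mathcal C$ consist of the baselines giving components with finite means.

A *mixing variable* $A$ takes finitely many values $\alpha_i>0$ with probabilities $p_i$. We denote the corresponding mixture of (1) by $M(A)$. On the odds scale its distribution function and density are
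$$G_A(t)=E\frac{t}{A+t},\qquad g_A(t)=E\frac{A}{(A+t)^2}.$$
With $T_A=G_A^{-1}$, the quantile function of $M(A)$ is $\Psi\circ T_A$. Putting $\mu_j=\mu_j(A)=EA^{-j}$, we have near zero
$$G_A(t)=\mu_1t-\mu_2t^2+O(t^3),\qquad T_A(u)=\frac u{\mu_1}\Big(1+\frac{\mu_2}{\mu_1^2}u+O(u^2)\Big). \tag{2}$$
Taking reciprocals exchanges the two tails:
$$G_{1/A}(t)=1-G_A(1/t),\qquad T_{1/A}(u)=1/T_A(1-u). \tag{3}$$

For a pair $(A,B)$ of mixing variables, set
$$h(u)=\log\frac{T_B(u)}{T_A(u)} .$$
By the implicit function theorem and (3), $h$ is real analytic jointly in $u\in[0,1]$, the tilts and the proportions. Also $h(1)=\log(EB/EA)$. A *limit of pairs* will mean convergence of tilts and proportions.

For a vector $\boldsymbol\alpha$, the symbols $M(\boldsymbol\alpha)$, $G_{\boldsymbol\alpha}$ and $T_{\boldsymbol\alpha}$ refer to equal proportions. By repeating entries, any two mixtures with rational proportions can be written as $M(\boldsymbol\alpha)$ and $M(\boldsymbol\beta)$ with a common length $n$. Note that
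$$G_{\boldsymbol\alpha}(t)=\frac{tP_{\boldsymbol\alpha}'(t)}{nP_{\boldsymbol\alpha}(t)},\qquad\text{where } P_{\boldsymbol\alpha}(t)=\prod_{i=1}^n\Big(1+\frac t{\alpha_i}\Big). \tag{4}$$

**Definition 3.** Let $m\ge1$ and $N=mn$, and let $e_k^{(m)}(\boldsymbol\alpha)$ be the coefficient of $t^k$ in $P_{\boldsymbol\alpha}(t)^m$. This is the $k$th elementary symmetric polynomial of the numbers $1/\alpha_i$, each repeated $m$ times. The $m$th *comparison sequence* of $(\boldsymbol\alpha,\boldsymbol\beta)$ is
$$D_k^{(m)}=\log\frac{e_k^{(m)}(\boldsymbol\alpha)}{e_k^{(m)}(\boldsymbol\beta)},\qquad k=0,\dots,N .$$

Lemma 1 shows that the differences of this sequence approximate $h$ with all its derivatives, up to the endpoint.

**Lemma 1.** *For every fixed $j\ge0$,*
$$\max_{0\le k\le N/2}\big|N^j\Delta^{j+1}D^{(m)}_k-h^{(j)}(k/N)\big|\longrightarrow0\qquad(m\to\infty).$$

*Proof.* Put $R=P_{\boldsymbol\alpha}^m$ and $w_k=R^{(k+1)}/(NR^{(k)})$. By Rolle's theorem,
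$$w_k(t)=\frac1N\sum_{i=1}^{N-k}\frac1{t+a_{ki}},\qquad \min\boldsymbol\alpha\le a_{ki}\le\max\boldsymbol\alpha .$$
Let $\Omega=\{t\in\mathbb C:\operatorname{Re}t>-\min\boldsymbol\alpha\}$. In this proof, "bounded" means bounded on compact subsets of $\Omega$, uniformly in $m$ and in indices at most $3N/4$. Both $w_k$ and $1/\operatorname{Re}w_k$ are bounded, and $\operatorname{Re}w_k>0$. Logarithmic differentiation of $R^{(k+1)}=Nw_kR^{(k)}$ gives
$$N\Delta w_k=(\log w_k)'. \tag{5}$$

*Step 1: all the functions $N^j\Delta^jw_k$ and $N^j\Delta^j\log w_k$ are bounded.* Suppose $N^i\Delta^iw_k$ is bounded for $i\le j$. For fixed $t$, the polynomial
$$W(u)=\sum_{i=0}^j\frac{N^i\Delta^iw_k(t)}{i!}\prod_{l=0}^{i-1}\Big(u-\frac{k+l}N\Big)$$
interpolates $w_k(t),\dots,w_{k+j}(t)$ at $k/N,\dots,(k+j)/N$. On the interval spanned by these points, its derivatives are bounded and $W=w_k(t)+O(1/N)$. Hence $(\log W)^{(j)}$ is bounded there for large $N$.

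The quantity $N^j\Delta^j\log w_k$ is an average of $(\log W)^{(j)}$, so it is bounded. By Cauchy's estimate and (5), $N^{j+1}\Delta^{j+1}w_k$ is bounded too. This completes the induction.

*Step 2: identification of the limit.* Interpolate $w_k$ linearly in $u=k/N$. By Step 1 and the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging locally uniformly on $[0,2/3]\times\Omega$. Summing (5) and passing to the limit, we see that the limit $w(u,t)$ is continuously differentiable and satisfies
$$\partial_uw=\frac{\partial_tw}{w},\qquad w(0,t)=\frac{G_{\boldsymbol\alpha}(t)}t .$$

Fix $u\in(0,2/3]$. Put $\omega=w(u,0)>0$ and $y(v)=w\big(v,(u-v)/\omega\big)$ for $0\le v\le u$. Then
$$y'=-\frac{\partial_tw}{\omega y}\,(y-\omega),\qquad y(u)=\omega,$$
so $y\equiv\omega$. At $v=0$ this says $G_{\boldsymbol\alpha}(u/\omega)=u$. Thus $w(u,0)=u/T_{\boldsymbol\alpha}(u)$ for every subsequential limit.

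Now $w_k(0)=(k+1)e^{(m)}_{k+1}/(Ne^{(m)}_k)$. Repeating the argument for $\boldsymbol\beta$ and subtracting logarithms shows that
$$z_k:=\Delta D_k^{(m)}-h(k/N)\longrightarrow0\quad\text{uniformly for }k\le2N/3 .$$

*Step 3: higher differences.* By Step 1, each $N^j\Delta^jz_k$ is bounded. For any sequence $x$ and integer $L\ge1$,
$$|\Delta x_k|\le\frac2L\max_{k\le i\le k+L}|x_i|+L\max_{k\le i\le k+L}|\Delta^2x_i| .$$
Apply this to $x=N^j\Delta^jz$ with $L=\lceil\eta N\rceil$, and multiply by $N$. Let $m\to\infty$ and then $\eta\to0$. By induction on $j$, $N^j\Delta^jz_k\to0$ uniformly for $k\le u_0N$, for every $u_0<2/3$. Since $h$ is smooth, the lemma follows. ∎

**Remark 1.** The function $u/((1-u)T_A(u))$ is the $S$-transform of free probability, evaluated at $u-1$. Away from the endpoints, the case $j=0$ of Lemma 1 is an instance of the convergence theorem of Arizmendi et al. (2024). Limit equations for the zeros of repeated derivatives are due to Steinerberger (2019); for the approach through logarithmic derivatives, see Martínez-Finkelshtein and Rakhmanov (2024). We need the higher differences and the endpoint in order to obtain exact signs.

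**Lemma 2.** *Let $j\in\{0,1\}$ and $\sigma\in\{-1,1\}$. If $\sigma h^{(j)}>0$ on $(0,1)$, then for all large $m$,*
$$\sigma\Delta^{j+1}D_k^{(m)}\ge0\qquad(0\le k\le N-j-1).$$

*Proof.* Replacing both vectors by their reciprocals changes $D_k$ to $D_{N-k}$ plus a constant, and changes $h(u)$ to $-h(1-u)$. It therefore suffices to treat $k\le N/2$. If $j=1$, rescale $\boldsymbol\beta$ so that $h(0)=0$. This affects neither $h'$ nor $\Delta^2D$.

Let $l\ge j$ be the order of vanishing of $h$ at $0$. Then $\sigma h^{(l)}>0$ on some interval $[0,\eta]$ with $0<\eta<1/2$.

Since $T_{\boldsymbol\beta}(u)-T_{\boldsymbol\alpha}(u)=O(u^{l+1})$, we have $G_{\boldsymbol\alpha}-G_{\boldsymbol\beta}=O(t^{l+1})$. By (4), $P_{\boldsymbol\alpha}^m-P_{\boldsymbol\beta}^m=O(t^{l+1})$. Hence $D_0=\dots=D_l=0$ for every $m$, and so $\Delta^iD_0=0$ for $i\le l$.

For large $m$, Lemma 1 gives $\sigma\Delta^{l+1}D_k>0$ for $k\le\eta N$. Summing $l-j$ times yields $\sigma\Delta^{j+1}D_k\ge0$ in that range. On $[\eta,1/2]$ the function $\sigma h^{(j)}$ has a positive minimum, so Lemma 1 applies directly to the remaining $k$. ∎

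The last lemma will reduce the majorization problem to the point $t=0$. For $0\le\delta<c$, put
$$\varphi_{c,\delta}(t)=\frac{c+t}{\big((c+t)^2-\delta^2\big)^2}.$$

**Lemma 3.** *Let $f(t)=\int(a+t)^{-2}\,d\nu(a)$ be finite, where $\nu$ is a nonzero positive measure on $[a_0,\infty)$ and $a_0>0$. Then $\varphi_{c,\delta}/f$ first increases and then decreases on $[0,\infty)$, either part possibly being empty. If its derivative at $0$ is nonpositive, it is decreasing.*

*Proof.* The Cauchy–Schwarz inequality gives $f'^2\le\frac23ff''$, so $(-f/f')'\ge\frac12$. With $v=c+t$ and $\varphi=\varphi_{c,\delta}$,
$$-\frac{\varphi}{\varphi'}=\frac{v(v^2-\delta^2)}{3v^2+\delta^2},\qquad
\Big(-\frac{\varphi}{\varphi'}\Big)'=\frac12-\frac{3(v^2-\delta^2)^2}{2(3v^2+\delta^2)^2}<\frac12 .$$
Thus $f/f'-\varphi/\varphi'$ is strictly decreasing. It has the same sign as $(\varphi/f)'$. ∎

## 3 Usual stochastic order of the finite mixtures

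Theorem 1 identifies the usual stochastic order with monotonicity of a comparison sequence. It holds for every baseline.

**Theorem 1.** *If $\boldsymbol\alpha$ is not a permutation of $\boldsymbol\beta$, the following are equivalent:*

* *(a) $\bar F_{M(\boldsymbol\alpha)}(x)<\bar F_{M(\boldsymbol\beta)}(x)$ for all $x>0$;*
* *(b) $D^{(m)}$ is increasing for some $m$;*
* *(c) $D^{(m)}$ is increasing for all large $m$.*

*For arbitrary proportions, $M(A)\le_{\rm st}M(B)$ if and only if $(A,B)$ is a limit of pairs with rational proportions that have an increasing comparison sequence.*

*Proof.* Condition (a) says that $h>0$ on $(0,1)$, so it implies (c) by Lemma 2. Clearly (c) implies (b).

Let $Y_{\boldsymbol\alpha,t}$ take the value $k$ with probability $e_k^{(m)}(\boldsymbol\alpha)t^k/P_{\boldsymbol\alpha}(t)^m$. It is a sum of independent Bernoulli variables with means $t/(\alpha_i+t)$, each occurring $m$ times. Therefore
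$$EY_{\boldsymbol\alpha,t}=NG_{\boldsymbol\alpha}(t),\qquad \operatorname{Var}Y_{\boldsymbol\alpha,t}=Nt\,g_{\boldsymbol\alpha}(t). \tag{6}$$
Under (b), the likelihood ratio of $Y_{\boldsymbol\alpha,t}$ to $Y_{\boldsymbol\beta,t}$ is increasing. It is not constant, because $D_0=0$ and $P_{\boldsymbol\alpha}\ne P_{\boldsymbol\beta}$. Hence $EY_{\boldsymbol\alpha,t}>EY_{\boldsymbol\beta,t}$, which is (a).

For the last assertion, the inequality $h\ge0$ passes to limits. Conversely, suppose $h\ge0$. Replacing $B$ by $\rho B$ with $\rho>1$ makes $h$ positive on $[0,1]$, and it stays positive for nearby rational proportions. Apply the first part and let $\rho\downarrow1$. ∎

Example 1 shows that replication can be necessary.

**Example 1.** Let $\boldsymbol\alpha=(\frac1{40},\frac12,\frac12)$ and $\boldsymbol\beta=(\frac18,\frac16,1)$. Neither vector weakly supermajorizes the other. To two decimals,
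$$\exp D^{(1)}=(1,\ 2.93,\ 2.65,\ 3.33),$$
$$\exp D^{(2)}=(1,\ 2.93,\ 6.49,\ 7.54,\ 7.75,\ 8.82,\ 11.11).$$
The first sequence is not monotone. The second is increasing, which proves $M(\boldsymbol\alpha)\le_{\rm st}M(\boldsymbol\beta)$.

## 4 Hazard rate order of the finite mixtures

In this section the proportions are arbitrary, and the two mixtures may have different numbers of components.

The function $1-G_A(t)=\sum_ip_i\alpha_i/(\alpha_i+t)$ has a zero between any two consecutive poles, and equals $1$ at $t=0$. Allowing common factors for repeated tilts, we can therefore write
$$1-G_A(t)=\frac{P_{\hat{\boldsymbol\alpha}}(t)}{P_{\boldsymbol\alpha}(t)},\qquad
P_{\hat{\boldsymbol\alpha}}(t)=\sum_{i=1}^np_i\prod_{j\ne i}\Big(1+\frac t{\alpha_j}\Big), \tag{7}$$
where $\hat{\boldsymbol\alpha}\in(0,\infty)^{n-1}$ interlaces $\boldsymbol\alpha$. This is the classical encoding of a discrete law by interlacing sequences; see Kerov (1998). Define $\hat{\boldsymbol\beta}$ in the same way from a mixing variable $B$ with tilts $\boldsymbol\beta\in(0,\infty)^{n'}$.

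Theorem 2 shows that exchanging the two interlacing vectors converts the hazard rate order into the usual stochastic order.

**Theorem 2.** *Let $\mathbf a=(\boldsymbol\alpha,\hat{\boldsymbol\beta})$ and $\mathbf b=(\boldsymbol\beta,\hat{\boldsymbol\alpha})$, both of length $n+n'-1$. For every baseline,*
$$M(A)\le_{\rm hr}M(B)\iff M(\mathbf a)\le_{\rm st}M(\mathbf b).$$
*If $A$ and $B$ have different laws, the hazard rate of $M(A)$ exceeds that of $M(B)$ at every $x>0$ if and only if some comparison sequence of $(\mathbf a,\mathbf b)$ is increasing.*

*Proof.* By (7), the hazard rate on the odds scale is
$$r_A(t)=\sum_i\frac1{\alpha_i+t}-\sum_j\frac1{\hat\alpha_j+t}.$$
Consequently
$$t\,\big(r_A(t)-r_B(t)\big)=(n+n'-1)\big(G_{\mathbf a}(t)-G_{\mathbf b}(t)\big).$$
Returning to the scale of $x$ multiplies both hazard rates by $t'(x)>0$. This proves the equivalence. If the laws of $A$ and $B$ differ, then $G_A\ne G_B$, so $\mathbf a$ is not a permutation of $\mathbf b$. Theorem 1 now gives the second assertion. ∎

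No zeros need to be computed to apply this criterion, since (7) supplies the required coefficients. As $a\mapsto t/(a+t)$ is decreasing and convex, we also obtain a majorization condition.

**Corollary 1.** *If $(\boldsymbol\alpha,\hat{\boldsymbol\beta})$ weakly supermajorizes $(\boldsymbol\beta,\hat{\boldsymbol\alpha})$, then $M(A)\le_{\rm hr}M(B)$.*

**Example 2.** Let $n=2$ and $p_1\alpha_1=p_2\alpha_2$. Obtain the proportions $\mathbf q$ and tilts $\boldsymbol\beta$ of $B$ by applying one T-transform to both $\mathbf p$ and $\boldsymbol\alpha$. Then $q_1\beta_1=q_2\beta_2$ and $\hat\alpha=\hat\beta=(\alpha_1+\alpha_2)/2$. Corollary 1 gives $M(A)\le_{\rm hr}M(B)$. This is the setting of Guo and Yan (2024, Theorem 5), where the order sign is printed the other way round.

**Remark 2.** The $n$-component version, stated without proof as their Theorem 6, fails in both directions. Take $\boldsymbol\alpha=(0.1,0.3,0.6)$ and $\mathbf p=(\frac23,\frac29,\frac19)$, so that $p_i\alpha_i$ is constant. Averaging the first two columns gives $\boldsymbol\beta=(0.2,0.2,0.6)$ and $\mathbf q=(\frac49,\frac49,\frac19)$. Then $r_A(0)=\frac{205}{27}>\frac{125}{27}=r_B(0)$. At infinity,
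$$r_A(t)=\frac1t-\frac{EA^2}{EA}\,\frac1{t^2}+O(t^{-3}),\qquad \frac{EA^2}{EA}=\frac13>\frac{17}{55}=\frac{EB^2}{EB}.$$
Hence the hazard rates cross.

## 5 Star order of the finite mixtures

Theorem 3 identifies the star order with concavity of a comparison sequence.

**Theorem 3.**

*(i) Let the proportions be arbitrary. For log-logistic components, $M(A)\ge_\star M(B)$ if and only if $h$ is decreasing. The order holds for every $F\in\mathcal C$ if and only if $h$ is decreasing and $EA\le EB$.*

*(ii) If $\boldsymbol\alpha$ is not a multiple of a permutation of $\boldsymbol\beta$, the following are equivalent:*

* *(a) $h'<0$ on $(0,1)$;*
* *(b) $D^{(m)}$ is concave for some $m$;*
* *(c) $D^{(m)}$ is concave for all large $m$.*

*(iii) For arbitrary proportions, $h$ is decreasing if and only if $(A,B)$ is a limit of pairs with rational proportions that have a concave comparison sequence.*

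*Proof.* (i) The first assertion is the definition of the star order when $\Psi(t)=t^\gamma$. Suppose $h$ is decreasing and $h(1)=\log(EB/EA)\ge0$. For $F\in\mathcal C$,
$$\log\frac{\Psi(T_B(u))}{\Psi(T_A(u))}=h(u)\int_0^1\varepsilon\big(T_A(u)^{1-s}\,T_B(u)^s\big)\,ds$$
is a product of nonnegative decreasing functions. Hence $M(A)\ge_\star M(B)$.

Conversely, suppose the order holds throughout $\mathcal C$. The log-logistic case shows that $h$ is decreasing. For an exponential baseline, the quantile ratio $\log(1+T_A)/\log(1+T_B)$ increases and tends to $1$ as $u\uparrow1$. So $T_A\le T_B$, and $h(1)\ge0$.

(ii) Lemma 2 shows that (a) implies (c), and (c) implies (b). Assume (b). The sequence $D^{(m)}$ is not affine, since otherwise $P_{\boldsymbol\alpha}(t)=P_{\boldsymbol\beta}(ct)$ for some $c>0$.

Fix $u\in(0,1)$ and put $t=T_{\boldsymbol\alpha}(u)$, $\tau=T_{\boldsymbol\beta}(u)$. By (6), $Y_{\boldsymbol\alpha,t}$ and $Y_{\boldsymbol\beta,\tau}$ both have mean $Nu$. Their logarithmic likelihood ratio is concave and not identically zero. Therefore
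$$\pi_k=P(Y_{\boldsymbol\alpha,t}=k)-P(Y_{\boldsymbol\beta,\tau}=k)$$
is nonnegative on an interval $k_1\le k\le k_2$, negative outside it, and not identically zero. As $\sum\pi_k=\sum k\pi_k=0$,
$$\operatorname{Var}Y_{\boldsymbol\alpha,t}-\operatorname{Var}Y_{\boldsymbol\beta,\tau}=\sum_k\big(k-k_1+\tfrac12\big)\big(k-k_2-\tfrac12\big)\pi_k<0 .$$
By (6), $t\,g_{\boldsymbol\alpha}(t)<\tau g_{\boldsymbol\beta}(\tau)$. Thus
$$h'(u)=\frac1{\tau g_{\boldsymbol\beta}(\tau)}-\frac1{t\,g_{\boldsymbol\alpha}(t)}<0 .$$

(iii) A concave comparison sequence gives $h'\le0$. This follows from (ii), except for proportional vectors, where $h$ is constant. The inequality passes to limits.

Conversely, let $h'\le0$. If $A$ and $B$ are both constant, the comparison sequences are affine and there is nothing to prove. Otherwise consider $(A^\rho,B^{1/\rho})$ with $\rho>1$. Implicit differentiation gives
$$\partial_\rho\log T_{A^\rho}(u)=v\big(T_{A^\rho}(u)\big),$$
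where $v(t)$ is the mean of $\log\alpha_i$ under weights proportional to $p_i\alpha_i^\rho(\alpha_i^\rho+t)^{-2}$. The derivative $v'(t)$ is the covariance of $\log\alpha_i$ and $-2/(\alpha_i^\rho+t)$ under these weights. It is positive for all $t\ge0$ unless $A$ is constant. The same computation applies to powers of $B$.

Hence the new pair has $h'<0$ on $[0,1)$, and also at $1$ by (3). This persists for nearby rational proportions. Apply (ii) and let $\rho\downarrow1$. ∎

For three components no replication is needed. Let $\operatorname{cv}$ denote the coefficient of variation of the entries of a vector.

**Corollary 2.** *For $n=3$, $M(\boldsymbol\alpha)\ge_\star M(\boldsymbol\beta)$ for every $F\in\mathcal C$ if and only if*
$$\sum\alpha_i\le\sum\beta_i,\qquad \operatorname{cv}(\boldsymbol\alpha)\ge\operatorname{cv}(\boldsymbol\beta),\qquad\operatorname{cv}(1/\boldsymbol\alpha)\ge\operatorname{cv}(1/\boldsymbol\beta).$$

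*Proof.* For $m=1$ we have $2e_2/e_1^2=1-\mu_2/(3\mu_1^2)$. Together with (2), this shows that the third inequality is equivalent both to $\Delta^2D^{(1)}_0\le0$ and to $h'(0)\le0$. By taking reciprocals, the second is equivalent both to $\Delta^2D^{(1)}_1\le0$ and to $h'(1)\le0$. Now apply Theorem 3. ∎

Example 3 applies Theorem 3 to widely spread tilts.

**Example 3.** Let $1/\boldsymbol\alpha=(1,8,16,128)$ and $1/\boldsymbol\beta=(1,2,8,16)$. The coefficients of $P_{\boldsymbol\alpha}$ and $P_{\boldsymbol\beta}$ are
$$(1,153,3352,19584,16384)\quad\text{and}\quad(1,27,202,432,256).$$
To two decimals, $\exp\Delta D^{(1)}=(5.67,\ 2.93,\ 2.73,\ 1.41)$, which is decreasing. Since $\sum\alpha_i<\sum\beta_i$, we have $M(\boldsymbol\alpha)\ge_\star M(\boldsymbol\beta)$ for every $F\in\mathcal C$. The two mixing laws are not star ordered, so the Lewis–Thompson theorem does not apply.

**Remark 3.** When $\boldsymbol\beta$ is constant, concavity of $D^{(m)}$ is Newton's inequalities. The variance comparison in the proof is the relative log-concavity argument of Whitt (1985), which Yu (2009) used to compare a distribution with its mixtures. For earlier results in which high convolution powers produce an exact inequality, see Odlyzko and Richmond (1985) and Mu et al. (2021).

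**Remark 4.** The condition $EA\le EB$ is also needed in Theorem 7 of Guo and Yan (2024). The vectors $\boldsymbol\alpha=(3,1)$ and $\boldsymbol\beta=(2,1)$ with equal proportions meet its hypotheses. By the proof of Theorem 3(i), its conclusion fails for an exponential baseline.

## 6 Orderings of the finite mixtures under majorization

We now ask when every reduction of heterogeneity, starting from a given mixing variable $A$, moves the mixture in the same direction. There are two settings.

* **Arbitrary proportions.** Let $\mathcal D$ consist of all mixing variables $B\le_{\rm cx}A$, and put $A^*=A$.
* **Equal proportions.** Let $A$ be uniform on $\boldsymbol\alpha\in(0,\infty)^n$, with $n\ge2$. Let $\mathcal D$ consist of the uniform laws on vectors majorized by $\boldsymbol\alpha$. Let $A^*$ be uniform on the vector $\boldsymbol\alpha^*$ obtained by replacing the two largest entries of $\boldsymbol\alpha$ by their average.

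In both settings put $b=\max A^*$ and $Z=b/A^*$. Call $(B,B')$ *admissible* if $B,B'\in\mathcal D$ and $B'\le_{\rm cx}B$.

**Theorem 4.** *In either setting, the following hold.*

*(i) For any fixed baseline, $M(B)\le_{\rm rh}M(B')$ for all admissible pairs if and only if $EZ^2\le3EZ$. The same condition is necessary and sufficient for $M(1/B)\ge_{\rm hr}M(1/B')$ for all admissible pairs.*

*(ii) $M(B)\ge_\star M(B')$ for all admissible pairs and all $F\in\mathcal C$ if and only if $2EZ^2\le3EZ$.*

*(iii) $M(B)\ge_{\rm Lorenz}M(B')$ for all admissible pairs and all $F\in\mathcal C_1$ if and only if $EZ\le2$.*

*Proof.* The two statements in (i) are equivalent by (3). With $j=1$ in (i) and $j=2$ in (ii), the conditions on $A^*$ read
$$jb\,\mu_2\le3\mu_1\ \text{ in (i) and (ii)},\qquad b\,\mu_1\le2\ \text{ in (iii)}. \tag{8}$$
The functions $jb/a^2-3/a$ and $1/a$ are convex on $(0,b]$. Hence each condition in (8) passes to any variable below $A^*$ in the convex order, and remains true when $b$ is then decreased.

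*Step 1: a path from $B'$ to $B$.* We construct $B_s\in\mathcal D$, $0\le s\le1$, with $B_0=B'$ and $B_1=B$. Writing $G_s,g_s,T_s$ for the associated functions, we shall have
$$\partial_sG_s(t)=t\,\chi_s(t),\qquad \chi_s/\varphi_{c,\delta}\ \text{ nonnegative and decreasing}, \tag{9}$$
for suitable $c,\delta$ depending on $s$.

For arbitrary proportions, mix the laws of $B'$ and $B$ with weights $1-s$ and $s$. Then
$$\chi_s(t)=2\int_0^b\frac{E(B-a)_+-E(B'-a)_+}{(a+t)^3}\,da .$$
The numerator is nonnegative, so (9) holds with $c=b$ and $\delta=0$.

For equal proportions, let $\boldsymbol\beta,\boldsymbol\beta'$ be the increasingly arranged tilts. Let $B_s$ be uniform on $\boldsymbol\theta=(1-s)\boldsymbol\beta'+s\boldsymbol\beta$. Summation by parts gives
$$\chi_s(t)=\frac1n\sum_{k=1}^{n-1}S_k\Big[\frac1{(\theta_k+t)^2}-\frac1{(\theta_{k+1}+t)^2}\Big],\qquad S_k=\sum_{i\le k}(\beta_i'-\beta_i)\ge0 .$$
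Define $c,\delta$ by $\theta_{n-1}=c-\delta$ and $\theta_n=c+\delta$. The last bracket equals $4\delta\varphi_{c,\delta}$. The others are integrals of $2(a+t)^{-3}$ over values $a\le c-\delta$. For such $a$,
$$-\frac{\varphi_{c,\delta}'}{\varphi_{c,\delta}}=\frac2{c-\delta+t}+\frac2{c+\delta+t}-\frac1{c+t}\le\frac3{a+t}.$$
This proves (9).

*Step 2: inequalities at $t=0$.* Write $\varphi=\varphi_{c,\delta}$, $y_1=1/(c-\delta)$ and $y_2=1/(c+\delta)$. Then
$$\kappa:=-\frac{\varphi'(0)}{\varphi(0)}=\frac{2(y_1^2+y_1y_2+y_2^2)}{y_1+y_2}\ge\frac3c,\qquad \frac{\varphi(0)}{\int_0^\infty\varphi}=y_1+y_2\ge\frac2c .$$
We claim that the conditions (8) imply, respectively,
$$j\mu_2(B_s)\le\kappa\,\mu_1(B_s),\qquad \mu_1(B_s)\le y_1+y_2 . \tag{10}$$
For arbitrary proportions, these are the conditions (8) for $B_s$.

For equal proportions, let $\boldsymbol\theta^*=(\theta_1,\dots,\theta_{n-2},c,c)$. Comparing partial sums shows that $c\le b$ and that $\boldsymbol\alpha^*$ majorizes $\boldsymbol\theta^*$. So $\boldsymbol\theta^*$ satisfies the relevant condition (8) with $c$ in place of $b$. Since $y_1y_2\ge c^{-2}$,
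$$\kappa(y_1+y_2)-j(y_1^2+y_2^2)=(2-j)(y_1^2+y_2^2)+2y_1y_2\ge\frac{6-2j}{c^2}.$$
Therefore, in cases (i) and (ii),
$$\kappa\mu_1(\boldsymbol\theta)-j\mu_2(\boldsymbol\theta)\ge\frac3c\mu_1(\boldsymbol\theta^*)-j\mu_2(\boldsymbol\theta^*)\ge0 .$$
In case (iii), the inequality $y_1+y_2\ge2/c$ gives
$$y_1+y_2-\mu_1(\boldsymbol\theta)\ge\frac2c-\mu_1(\boldsymbol\theta^*)\ge0 .$$
This proves (10).

*Step 3: sufficiency in (i) and (ii).* The functions
$$\frac{G_s(t)}t=\int_0^\infty\frac{P(B_s\le a)}{(a+t)^2}\,da\qquad\text{and}\qquad g_s(t)$$
have the form required in Lemma 3. Their logarithmic derivatives at $0$ are $-\mu_2/\mu_1$ and $-2\mu_2/\mu_1$.

In case (i), Lemma 3 with (9) and (10) shows that $\partial_s\log G_s=t\chi_s/G_s$ decreases in $t$. Integrating over $s$, we find that $G_B/G_{B'}$ is decreasing, as required.

In case (ii), the same argument shows that $\chi_s/g_s$ is decreasing. Following Saunders and Moran (1978), differentiate the quantile function $Q_s=\Psi\circ T_s$:
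$$\partial_s\log Q_s(u)=-\varepsilon(t)\frac{\chi_s(t)}{g_s(t)},\qquad t=T_s(u). \tag{11}$$
The right side increases in $u$. Hence $Q_1/Q_0$ is increasing.

*Step 4: sufficiency in (iii).* Put $\ell=\varphi/g_s$. By Lemma 3, $\ell$ first increases and then decreases, and it tends to $0$. Thus $\ell(0)-\ell$ is first nonpositive and then nonnegative. Since $g_s(0)=\mu_1(B_s)$, (10) gives
$$\int_0^\infty(\ell(0)-\ell)\,g_s\,dt=\frac{\varphi(0)}{g_s(0)}-\int_0^\infty\varphi\,dt\ge0 .$$
Because of this sign pattern, the integral remains nonnegative when the positive increasing factor $\Psi$ is inserted.

Consequently the mean $\bar\ell$ of $\ell$ under the law proportional to $\Psi g_s\,dt$ is at most $\ell(0)$. So $\ell-\bar\ell$ is first nonnegative and then nonpositive. It follows that the law proportional to $\Psi\varphi\,dt$ is stochastically smaller than the law proportional to $\Psi g_s\,dt$. Multiplying its density by the decreasing function $\varepsilon\chi_s/\varphi$ makes it smaller still. Unless $\chi_s\equiv0$, we obtain for every $\tau>0$
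$$\frac{\int_0^\tau\varepsilon\Psi\chi_s}{\int_0^\tau\Psi g_s}\ge\frac{\int_0^\infty\varepsilon\Psi\chi_s}{\int_0^\infty\Psi g_s}. \tag{12}$$
The integrals converge: $\varepsilon\Psi=t\Psi'$ is integrable near $0$, $\varepsilon$ is bounded near infinity, and the means are finite.

By (11) and Tonelli's theorem, $s\mapsto\int_0^uQ_s$ is absolutely continuous, with
$$\int_0^uQ_s=\int_0^{T_s(u)}\Psi g_s,\qquad \partial_s\int_0^uQ_s=-\int_0^{T_s(u)}\varepsilon\Psi\chi_s .$$
Thus (12) says that the Lorenz curve of $M(B_s)$ decreases in $s$ at every $u$.

*Step 5: necessity.* We first show that the three orders force $J(B)\ge J(B')$, where respectively
$$J=\log\mu_2-\log\mu_1,\qquad J=\log\mu_2-2\log\mu_1,\qquad J=\log\mu_1+E\log B .$$
The first two statements follow from (2), using $\Psi(t)=t$ for the second. For the third, take $\Psi(t)=t^\gamma$ with $0<\gamma<1$. The mean of $M(B)$ is a constant multiple of $EB^\gamma$, so
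$$L_{M(B)}(u)\sim C_\gamma\,\frac{u^{1+\gamma}}{\mu_1^\gamma\,EB^\gamma}\qquad(u\downarrow0).$$
The Lorenz order therefore compares the quantities $\mu_1(EB^\gamma)^{1/\gamma}$, and we let $\gamma\downarrow0$.

If $A$ is constant, (8) is trivial. Otherwise take $B'=(1-\eta)A^*+\eta EA$ with $0<\eta<1$. For $\min A<a<\max A$,
$$E(B'-a)_+\le(1-\eta)E(A-a)_++\eta(EA-a)_+<E(A-a)_+ .$$
The point $b'=\max B'$ lies in this open interval. Form $B$ by splitting a fixed mass $w$ at $b'$ equally between $b'-\xi$ and $b'+\xi$. For equal proportions take $w=2/n$. The strict inequality above shows that $(B,B')$ is admissible for small $\xi$.

The splitting changes $Ef(B')$ by $\frac12w\xi^2f''(b')+o(\xi^2)$ for smooth $f$. Letting $\xi\downarrow0$ in $J(B)\ge J(B')$ gives
$$\frac{6}{b'^4\mu_2(B')}\ge\frac{2j}{b'^3\mu_1(B')}\ \text{ in (i) and (ii)},\qquad\frac2{b'^3\mu_1(B')}\ge\frac1{b'^2}\ \text{ in (iii)}.$$
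Letting $\eta\downarrow0$ yields (8). ∎

For two equal proportions, $Z=1$ and all three conditions hold automatically. Corollary 3 gives the exact restriction that appears from three components onward.

**Corollary 3.** *Consider all mixtures with tilts in $[a,Ka]$, and read each order in the direction and for the baselines given in Theorem 4. Majorization, or the convex order for arbitrary proportions, implies that order if and only if $K$ is at most the following value.*

| Order | $n\ge3$ equal proportions | Any $n$ and any proportions |
|---|---|---|
| Star | $\frac14\Big(3+\sqrt{9+\frac{16}{n-2}}\Big)$ | $\frac32$ |
| Lorenz | $\frac{2(n-1)}{n-2}$ | $2$ |
| Reversed hazard rate | $\frac12\Big(3+\sqrt{9+\frac{16}{n-2}}\Big)$ | $3$ |

*The last row also holds for the hazard rate order under majorization of the reciprocal tilts.*

*Proof.* The conditions of Theorem 4 are $E\psi(Z)\le0$, with $\psi(z)$ equal to $2z^2-3z$, $z-2$ and $z^2-3z$ respectively. Each $\psi$ is convex and negative at $1$, and $1\le Z\le K$.

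For equal proportions, two values of $Z$ equal $1$ and the others are unrestricted in $[1,K]$. The condition therefore holds for all vectors exactly when $(n-2)\psi(K)+2\psi(1)\le0$. For arbitrary proportions the mass at $1$ can be arbitrarily small, and the requirement is $\psi(K)\le0$. Solving these inequalities gives the table. ∎

Example 4 separates the three orders.

**Example 4.** The vector $\boldsymbol\alpha=(1,2,4)$ majorizes $\boldsymbol\beta=(1,3,3)$. Here $EZ=\frac53$ and $EZ^2=\frac{11}3$. By Theorem 4, $M(\boldsymbol\alpha)\le_{\rm rh}M(\boldsymbol\beta)$ for every baseline, and $M(\boldsymbol\alpha)\ge_{\rm Lorenz}M(\boldsymbol\beta)$ for every $F\in\mathcal C_1$. However, $\mu_2/\mu_1^2$ equals $\frac97$ for $\boldsymbol\alpha$ and $\frac{33}{25}$ for $\boldsymbol\beta$. Since $\frac97<\frac{33}{25}$, (2) shows that $M(\boldsymbol\alpha)\ge_\star M(\boldsymbol\beta)$ fails for log-logistic components.

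**Remark 5.** The star thresholds are also sharp for each single Weibull baseline, if the order is required for every $a>0$. For shape $k$, we have $\Psi(at)/\Psi(a)\to t^{1/k}$ as $a\downarrow0$. The order then passes to log-logistic components, which are all that the necessity proof uses.

**Remark 6.** For the hazard rate and star orders, there is no analogous range when the rates vary instead of the tilts. Take a common tilt $\alpha$, $n\ge3$ equal proportions, and mixtures $V$ and $W$ with rates
$$(\lambda_1,c-\delta,c+\delta,c,\dots,c)\quad\text{and}\quad(\lambda_1,c,\dots,c),\qquad \delta>0,\quad 0<\lambda_1<c-\delta .$$
Such rates exist in every interval, and the first vector majorizes the second. With $H=-\log\bar F$, both survival functions are asymptotic to $\frac\alpha ne^{-\lambda_1H(x)}$, and $\bar F_V>\bar F_W$ for large $x$. Their ratio is nonconstant and tends to $1$ at both ends, so neither hazard rate order holds.

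If $V\ge_\star W$, then $\bar F_V((1+\eta)x)\ge\bar F_W(x)$ for some $\eta>0$ and all large $x$. This forces $H((1+\eta)x)-H(x)\to0$, and hence $H(x)=o(\log x)$. That is impossible when $F$ has a finite moment of some positive order.

## 7 Concluding remarks

For MPHR mixtures with a common baseline and rate, one sequence of symmetric polynomials governs the usual stochastic and hazard rate orders, and the star order over $\mathcal C$. Majorization implies the finer orders only in the regions found in Theorem 4.

The results also apply to the modified proportional reversed hazard rate model, for which Guo and Yan (2024) posed the $n$-component problem, when the tilts vary and the rate is common. Its distribution function is
$$\frac{\alpha F^\lambda}{1-(1-\alpha)F^\lambda}=\frac{t}{\alpha^{-1}+t},\qquad t=\frac{F^\lambda}{1-F^\lambda}.$$
Theorems 1–4 therefore hold for it once the tilts are replaced by their reciprocals and $\Psi$ and $\mathcal C$ are defined from this odds function.

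Three questions are not settled here. We have no explicit bound on the replication number $m$. For the Lorenz order, we have an exact result under majorization but no criterion for arbitrary pairs. Finally, our criteria do not cover mixtures in which the rates vary together with the tilts.
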